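# Exact Convergence of Proximal Dual Consensus ADMM with a Fixed Inner Tolerance over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed ADMM methods are usually analyzed with exact or increasingly accurate subproblem solutions, but implemented with an inner solver that stops at a fixed tolerance $\epsilon$. We study this implementation for Chang's proximal dual consensus ADMM (PDC-ADMM). We assume convex costs, compact local sets, a Slater condition and a coupling matrix of full row rank. The inner solver is warm-started, makes at least one sweep, and measures its steps in its own proximal norm.

On a perfect network, the method can keep a constraint violation of order $\sqrt\epsilon$ forever. If links fail independently with any probability in $(0,1)$, the same method converges almost surely to an exact solution, for every $\epsilon>0$. It then has an ergodic $\mathcal O(1/k)$ rate in the mean, with a constant that we do not make explicit. Agents without polyhedral constraints may use any test norm and, between a first and a last sweep, any descent solver. The main tool is an explicit $\mathcal O(1/k)$ bound on the squared residual of the method of multipliers that does not depend on the tolerance.

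## I. Introduction

Consider $N$ agents who wish to solve

$$
\mathsf{(P)}\qquad
\begin{aligned}
\min_{x_1,\dots,x_N}\ & F(x)=\sum_{i=1}^N f_i(x_i)\\
\text{s.t. }\ &\sum_{i=1}^N E_ix_i=q,\qquad C_ix_i\preceq d_i,\quad x_i\in\mathcal S_i\quad\forall i .
\end{aligned}
$$

Agent $i$ knows $q\in\mathbb R^L$ and its own data, and communicates only with its neighbors. The dual consensus ADMM (DC-ADMM) of [2] requires each agent to solve a polyhedrally constrained subproblem in every iteration. PDC-ADMM [1] replaces the polyhedron by a penalty and a local multiplier, so that the subproblem can be handled by cheap sweeps of block successive upper-bound minimization (BSUM) [3].

Two $\mathcal O(1/k)$ theorems are proved in [1], one for perfect networks and one for networks with randomly ON/OFF agents and failing links. Both assume exact subproblem solutions. The experiments in [1] instead stop BSUM when its step falls below a fixed threshold. This paper asks what happens to the two theorems under such a test.

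The usual theory of inexact multiplier methods requires summable errors [4], [5] or relative error tests [6], [7]. Analyses with a fixed inner accuracy guarantee a final accuracy tied to it [8], [9]. Three works are closer to our question:

- Yin and Osher [10] found that errors can cancel in the method of multipliers for a piecewise linear cost, once the iterates are on the optimal face.
- Liu, Xu and Yin [11] allow a fixed, sufficiently large number of inner steps under strong convexity.
- Chen and Loris [12] allow any fixed number of warm-started, averaged steps in a nested proximal gradient method. They caution that a test on the inner step need not ensure convergence.

To our knowledge, no published result gives exact convergence of ADMM under a fixed absolute tolerance. Our contributions, all for compact sets $\mathcal S_i$ and the inner loops of Section III, are as follows.

- **The local multiplier creates no error floor.** While an agent's messages are frozen, its squared residual is at most $8R^2/k$. The constant $R$ is explicit and independent of the tolerance (Theorem 1).
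- **Perfect communication can create one.** For every small $\epsilon$, there is a two-agent problem with uniformly bounded data on which the violation stays above $\sqrt\epsilon/50$. The running averages also fail to become optimal (Theorem 2).
- **Random failures remove it.** Under the Slater and rank conditions of Assumption 2, randomized PDC-ADMM converges almost surely to an exact solution for every fixed tolerance. The $\mathcal O(1/k)$ rate of [1] in the mean is retained, with a non-explicit constant (Theorem 3). This is the main result.

Section II gives the model. Sections III and IV treat the deterministic and randomized methods, and Section V concludes. The proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_A^2=x^TAx$, and $(\cdot)_+$ is the componentwise positive part. The indicator function of a set $\mathcal S$ is $\iota_{\mathcal S}$. Sums over $(i,j)$ run over ordered pairs of neighbors.

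## II. Network Model and Assumptions

The agents are the vertices of an undirected graph, and $\mathcal N_i$ is the set of neighbors of agent $i$. As in [1], in each iteration agent $i$ is ON with probability $\alpha_i\in(0,1]$, and each link fails with probability $p_e\in[0,1)$. All these events are independent. A link is *active* if it does not fail and both endpoints are ON, which has probability $\pi_{ij}=\alpha_i\alpha_j(1-p_e)$.

The network is *perfect* if $p_e=0$ and all $\alpha_i=1$. It is *unreliable* if $p_e>0$, or if $\alpha_i<1$ for every $i$.

**Assumption 1.** The graph is connected and $N\ge2$.

**Assumption 2.** Each $f_i$ is real-valued and convex, and each $\mathcal S_i$ is compact and convex. The matrix $[E_1,\dots,E_N]$ has full row rank. Some feasible point satisfies $x_i\in\operatorname{int}\mathcal S_i$ and $C_ix_i\prec d_i$ for all $i$.

Compactness is natural in load control, where device powers are bounded. For the constrained LASSO of [1], it requires a box around the variables.

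## III. PDC-ADMM with a Fixed Inner Tolerance

Fix penalties $c,\tau_i>0$ and put $\rho_i=2c|\mathcal N_i|$. Agent $i$ stores $w_i=(x_i,r_i)$, where $r_i$ is a slack variable, and a multiplier $z_i$. Each link stores $t_{ij}=t_{ji}$ and $u_{ij}=-u_{ji}$. Write

$$
e_i=C_ix_i+r_i-d_i,\qquad p_i=2\sum_{j\in\mathcal N_i}u_{ij},\qquad s_i=\frac qN+p_i-2c\sum_{j\in\mathcal N_i}t_{ij}.
$$

The subproblem of [1] is to minimize $f_i+\tilde g_i$ over $x_i\in\mathcal S_i$ and $r_i\succeq0$, where

$$
\tilde g_i(x_i,r_i)=\frac1{2\rho_i}\|E_ix_i-s_i\|^2+\frac1{2\tau_i}\|e_i+\tau_iz_i\|^2 .
$$

One BSUM *sweep* performs, in this order,

$$
x_i\leftarrow\operatorname{prox}_{(f_i+\iota_{\mathcal S_i})/\beta_i}\big(x_i-\nabla_x\tilde g_i(x_i,r_i)/\beta_i\big),\qquad
r_i\leftarrow(d_i-\tau_iz_i-C_ix_i)_+ .
$$

Its *step* $\Delta=(\Delta x,\Delta r)$ is the resulting change in $w_i$. We impose the usual condition on $\beta_i$ and define the associated metric:

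$$
Q_i=\beta_iI-E_i^TE_i/\rho_i-C_i^TC_i/\tau_i\succ0,\qquad M_i=\operatorname{diag}(Q_i,I/\tau_i).
$$

Each agent has a fixed tolerance $\epsilon_i>0$. It starts from its stored $w_i$ and uses one of two inner loops.

**(R1)** Sweep until a step satisfies $\|\Delta\|_{M_i}\le\epsilon_i$, or until a fixed cap $\bar m_i\in\{1,2,\dots,\infty\}$ on the number of sweeps is reached.

**(R2)** This option is for agents with no constraint $C_ix_i\preceq d_i$. Sweep once, and stop if the step is at most $\epsilon_i$ in a fixed, arbitrary norm. Otherwise call any solver that returns a point of $\mathcal S_i$ without increasing the subproblem objective, and finish with one sweep. The solver's output must be a measurable function of its input.

Repeated sweeps with a Euclidean test are a special case of (R2).

> **Algorithm 1.** In each iteration:
>
> 1. Every ON agent runs its inner loop and then sets $y_i\leftarrow(E_ix_i-s_i)/\rho_i$ and $z_i\leftarrow z_i+e_i/\tau_i$.
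> 2. Every active link sets $t_{ij}\leftarrow(y_i+y_j)/2$ and $u_{ij}\leftarrow u_{ij}+c(y_i-y_j)/2$.
>
> All other variables keep their values.

With exact subproblem solutions, this is Algorithm 3 of [1].

Let $\bar r_i$ be the componentwise maximum of $(d_i-C_ix)_+$ over $\mathcal S_i$. Put $\mathcal W_i=\mathcal S_i\times[0,\bar r_i]$, and let $D_i$ be its diameter in the $M_i$-norm. We start with $w_i^0\in\mathcal W_i$, $z_i^0\succeq0$ and arbitrary link variables. All iterates then satisfy $w_i\in\mathcal W_i$ and $z_i\succeq0$. After an agent's first update, also $z_i^Tr_i=0$.

If no link of agent $i$ is active, then $s_i$ is frozen. Step 1 is then an inexact method of multipliers for the DC-ADMM subproblem

$$
\min_{x\in\mathcal S_i}\ f_i(x)+\frac1{2\rho_i}\|E_ix-s_i\|^2\quad\text{s.t. }C_ix\preceq d_i. \tag{1}
$$

We drop the agent index in the first theorem.

**Theorem 1.** *Let $f$ be real-valued and convex, let $\mathcal S$ be compact and convex, and let (1) have a solution with multiplier $\hat z$. Repeat Step 1 with fixed $s$ and rule (R1), using any tolerance and any cap. Let $\Delta^k$ be the last step of iteration $k$, and set*

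$$
\chi=1+\|CQ^{-1/2}\|/\sqrt\tau,\qquad R=21\chi^2D+\sqrt\tau\,\|z^0-\hat z\|.
$$

*Then*

$$
\|e^k\|^2/\tau+\|\Delta^k\|_M^2\le 8R^2/k\qquad\text{for all }k\ge1. \tag{2}
$$

*Every iteration $k\ge1+8R^2/\epsilon^2$ uses a single sweep. The total number of additional sweeps in iterations $k\ge2$ is $\mathcal O\big((R/\epsilon)^2\log(2+R/\epsilon)\big)$.*

The proof is in Appendix A. The two terms in (2) control infeasibility and nonstationarity; see (A.1). If $\beta$ is at least twice the largest eigenvalue of $E^TE/\rho+C^TC/\tau$, then $\chi\le2$. Taking $E=0$ gives a result for the ordinary method of multipliers.

The network multipliers behave differently.

**Theorem 2.** *For every $\epsilon>0$, there is a two-agent instance satisfying Assumptions 1 and 2, with $x_i\in\mathbb R^5$, $L=6$ and no polyhedral constraints, that has the following property. Run Algorithm 1 on the perfect network with $c=1/2$, $\beta_i=1$, $x^0=0$, $u^0=0$ and a suitable $t^0$. Use (R1) with tolerance $\epsilon$ and no cap. Then $\|\sum_iE_ix_i^k-q\|$ is a positive constant, and*

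$$
\inf_{n\ge1}F\Big(\frac1n\sum_{k=1}^nx^k\Big)>F^\star .
$$

*For all sufficiently small $\epsilon$, the data and iterates can be bounded by an absolute constant while*

$$
\Big\|\sum_iE_ix_i^k-q\Big\|\ge\sqrt\epsilon/50\qquad\text{for all }k.
$$

*The same statements hold with a Euclidean stopping test.*

The proof is in Appendix B.

**Remark 1.** The order $\sqrt\epsilon$ is sharp. On a perfect network with uncapped (R1), the standard estimate bounds the average squared violation over $n$ iterations by $\mathcal O(1/n+\epsilon)$; see the paragraph after Lemma 1. Thus warm starts do not improve the worst-case order of the error floor.

## IV. Randomized PDC-ADMM

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that the network is unreliable. Let every agent use (R1) or (R2) with any fixed tolerance $\epsilon_i>0$. Then Algorithm 1 has the following properties.*

*(a) The expected number of iterations in which some agent goes beyond its first sweep is finite.*

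*(b) Almost surely, $x^k$ converges to a solution of $\mathsf{(P)}$, and $(y_i^k,z_i^k)\to(y^\star,z_i^\star)$ for all $i$, where $(y^\star,z^\star)$ is dual optimal.*

*(c) There is a finite constant $B$ such that the averages $\bar w^n=\frac1n\sum_{k=1}^nw^k$ satisfy, for all $n\ge1$,*

$$
\big|\mathbb EF(\bar x^n)-F^\star\big|+\Big\|\mathbb E\Big[\sum_iE_i\bar x_i^n-q\Big]\Big\|+\sum_i\big\|\mathbb E[C_i\bar x_i^n+\bar r_i^n-d_i]\big\|\le\frac Bn .
$$

The proof is in Appendix C. It combines three facts:

1. The iterates keep returning to a bounded region.
2. By Theorem 1, a suitable finite pattern of outages makes the method imitate exact DC-ADMM, and carries it from that region to near the solution set.
3. Near the solution set every first sweep passes the test, and with probability at least $1/2$ this remains true forever.

Theorems 2 and 3 give an exact criterion.

**Corollary 1.** *Fix $\epsilon>0$, a common ON probability $\alpha\in(0,1]$, and $p_e\in[0,1)$. Algorithm 1 with uncapped (R1) converges almost surely to a solution, for all instances satisfying Assumptions 1 and 2 and all admissible parameters and starting points, if and only if $(\alpha,p_e)\ne(1,0)$.*

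**Remark 2.** The constant $B$ depends on the instance, the parameters, the starting point, the tolerances and the probabilities. Our proof waits for a possibly rare pattern of outages and gives no polynomial bound on $B$. Some deterioration as $p_e\to0$ is unavoidable: on the instance of Theorem 2 with $\alpha=1$, the expectation in (a) is at least $1/p_e$.

**Remark 3.** The experiments of [1] test a scaled Euclidean norm of $(\Delta x,\Delta r)$. With polyhedral constraints present, we prove convergence only for the $M_i$-norm. This norm can be computed from the products $E_ix_i$ and $C_ix_i$, which the method already forms.

## V. Conclusions

A fixed inner tolerance can invalidate the deterministic convergence guarantee for PDC-ADMM. Under Assumptions 1 and 2, and with rules (R1) and (R2), the randomized guarantee survives for every tolerance on every unreliable network. It remains open to determine the size of $B$, to remove compactness, and to treat the Euclidean test in the presence of polyhedral constraints.

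## Appendix A: Proof of Theorem 1

In all appendices we take $\tau_i=1$. This is achieved by dividing $C_i,d_i,r_i$ by $\sqrt{\tau_i}$ and multiplying $z_i$ by $\sqrt{\tau_i}$.

Put $Hw=Cx+r$ and $\varphi(w)=f(x)+\iota_{\mathcal S}(x)+\iota_{\{r\succeq0\}}(r)$. Subscripts $j$ now count sweeps within one iteration, during which $z$ is fixed. With $y_j=(Ex_j-s)/\rho$, the optimality conditions of sweep $j$ are

$$
-(E^Ty_j,0)-H^T(z+e_j-\Delta r_j)-M\Delta_j\in\partial\varphi(w_j). \tag{A.1}
$$

Let $\Phi$ be $\varphi(w)+\|Ex-s\|^2/(2\rho)+\langle\hat z,Hw-d\rangle$ minus its minimum value. Translate $w$ so that a solution of (1) is the origin, and write $z$ for $z-\hat z$. Then $\Phi\ge0=\Phi(0)$ and $e=Hw$. All iterates satisfy $\|w\|_M\le D$ and $\|e\|\le\chi D$. Condition (A.1) becomes

$$
a_j:=-H^T(z+e_j-\Delta r_j)-M\Delta_j\in\partial\Phi(w_j). \tag{A.2}
$$

**Step 1: One inner loop.** Let $A(w)=\Phi(w)+\langle z,Hw\rangle+\frac12\|Hw\|^2$. By (A.2),

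$$
A(w_{j-1})-A(w_j)\ge\tfrac12\|H\Delta_j\|^2-\langle\Delta r_j,H\Delta_j\rangle+\|\Delta_j\|_M^2\ge\tfrac12\|\Delta_j\|_M^2. \tag{A.3}
$$

Hence the loop terminates, say after $m$ sweeps. For $j\ge2$, the inequality $\langle a_j-a_{j-1},\Delta_j\rangle\ge0$ gives

$$
\|\Delta_{j-1}\|_M^2-\|\Delta_j\|_M^2\ge\|\Delta_j-\Delta_{j-1}\|_M^2-2\langle\Delta r_j-\Delta r_{j-1},H\Delta_j\rangle+2\|H\Delta_j\|^2\ge0 .
$$

Thus $\sigma_j=\|\Delta_j\|_M^2$ is nonincreasing for $1\le j\le m$.

**Step 2: A monotone residual.** For exact ADMM, monotonicity of the residual is due to He and Yuan [16]. To handle an inner loop of variable length, we sum subgradient inequalities around the whole loop.

Consider an iteration $k\ge2$. Put $w_0=w^{k-1}$, $e_0=e^{k-1}$, $\Delta_0=\Delta^{k-1}$ and $\sigma_0=\|\Delta_0\|_M^2$. The last sweep of the preceding iteration gives

$$
a_0:=-H^T(z-\Delta r_0)-M\Delta_0\in\partial\Phi(w_0),\qquad z=z^{k-1}.
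$$

For $J\le m$, convexity yields

$$
\sum_{j=1}^J\langle a_0,\Delta_j\rangle\le\Phi(w_J)-\Phi(w_0)\le\sum_{j=1}^J\langle a_j,\Delta_j\rangle .
$$

Expanding $2\langle a_0-a_j,\Delta_j\rangle$ with $H\Delta_j=e_j-e_{j-1}$, we obtain

$$
\|e_J\|^2-\|e_0\|^2+\sum_{j=1}^J(\sigma_j-\sigma_0)+\sum_{j=1}^J\Big(\|C\Delta x_j+\Delta r_0\|^2+\|\Delta x_j-\Delta x_0\|_Q^2\Big)\le0. \tag{A.4}
$$

Let $\delta_k$ denote the last sum for $J=m$. Using the convention $\infty\cdot0=0$, define

$$
\psi(\sigma)=\sigma+(\bar m-1)(\sigma-\epsilon^2)_+,\qquad W_k=\|e^k\|^2+\psi(\|\Delta^k\|_M^2).
$$

For $1\le j<m$, the stopping rule and Step 1 give $\sigma_j\ge\max\{\sigma_m,\epsilon^2\}$. Therefore

$$
\sum_{j=1}^{m-1}(\sigma_j-\sigma_0)\ge(m-1)\big[(\sigma_m-\epsilon^2)_+-(\sigma_0-\epsilon^2)_+\big].
$$

If $m<\bar m$, the bracket is nonpositive. So in every case we may replace $m-1$ by $\bar m-1$ on the right. Then (A.4) gives

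$$
W_k+\delta_k\le W_{k-1}\qquad(k\ge2). \tag{A.5}
$$

**Step 3: A telescoping bound.** Put $Z_k=\|e^k\|^2+\sum_{j=1}^m\sigma_j$. Step 1 shows that $W_k\le Z_k$. Define

$$
h^k(x)=\langle Q\Delta x^k,x\rangle-\langle\Delta r^k,Cx\rangle,\qquad G_k=h^{k-1}(x^k-x^{k-1}),\qquad \ell_k=\Phi(w^k)+\langle z^k,e^k\rangle .
$$

Since $\langle a_0,w\rangle=-\langle z^{k-1},Hw\rangle-h^{k-1}(x)$, we have

$$
\Phi(w^k)-\Phi(w^{k-1})+\langle z^{k-1},e^k-e^{k-1}\rangle\ge-G_k. \tag{A.6}
$$

Using $z^k=z^{k-1}+e^k$, this reads $\|e^k\|^2\le G_k+\ell_k-\ell_{k-1}$. Combining (A.6) with the sum of (A.3) gives

$$
Z_k\le2G_k+\|e^{k-1}\|^2. \tag{A.7}
$$

Adding these two consequences,

$$
Z_k\le3G_k+(\ell_k-\|e^k\|^2)-(\ell_{k-1}-\|e^{k-1}\|^2). \tag{A.8}
$$

We sum (A.8) over $n<k\le2n$, where $n\ge2$, and estimate each part.

The terms $j=m$ and $j=1$ of $\delta_k$ give, respectively,

$$
\|\Delta x^k-\Delta x^{k-1}\|_Q\le\sqrt{\delta_k},\qquad\|\Delta r^{k-1}+C\Delta x^{k-1}\|\le\chi\sqrt{\delta_k}.
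$$

Consequently, for $\|x\|_Q\le D$,

$$
|h^k(x)|\le\chi D\sqrt{W_k},\qquad|(h^k-h^{k-1})(x)|\le2\chi^2D\big(\sqrt{\delta_k}+\sqrt{\delta_{k+1}}\big).
$$

By (A.5), $\sum_{k>n}\delta_k\le W_n$. Summation by parts and the Cauchy–Schwarz inequality yield

$$
\sum_{k=n+1}^{2n}G_k=h^{2n-1}(x^{2n})-h^n(x^n)-\sum_{k=n+1}^{2n-1}(h^k-h^{k-1})(x^k)\le6\chi^2D\sqrt{nW_n}.
$$

For the boundary terms, apply the subgradient inequality for the last sweep at the origin:

$$
\langle z^k,e^k\rangle\le\ell_k\le-h^k(x^k)=\langle\Delta r^k,e^k\rangle-\langle M\Delta^k,w^k\rangle .
$$

This gives $\ell_{2n}\le\chi D\sqrt{W_n}$. It also gives

$$
\|z^k\|^2-\|z^{k-1}\|^2=2\langle z^k,e^k\rangle-\|e^k\|^2\le\|\Delta^k\|_M^2-2\langle M\Delta^k,w^k\rangle\le\|w^k-\Delta^k\|_M^2\le D^2 .
$$

Hence $-\ell_n\le(\|z^0\|+D\sqrt n)\sqrt{W_n}$. Finally, $\|e^n\|^2\le\chi D\sqrt{W_n}$. Altogether,

$$
nW_{2n}\le\sum_{k=n+1}^{2n}Z_k\le R\sqrt{nW_n}. \tag{A.9}
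$$

**Step 4: Conclusion.** By (A.7), $W_2\le Z_2\le3\chi^2D^2\le R^2$. Induction with (A.9) gives $nW_n\le4R^2$ for $n=2,4,8,\dots$. Monotonicity then gives $W_k\le8R^2/k$ for all $k\ge2$. For $k=1$, (2) follows from the diameter bounds.

Taking $J=1$ in (A.4) gives $\sigma_1\le\|e^{k-1}\|^2+\|\Delta^{k-1}\|_M^2$. So the first sweep passes the test once $k-1\ge8R^2/\epsilon^2$. Before that time, $(m-1)\epsilon^2\le Z_k$, and each dyadic block in (A.9) contributes at most $2R^2$ to $\sum_kZ_k$. This proves the sweep count. $\blacksquare$

## Appendix B: Proof of Theorem 2

We construct an orbit that rotates slowly around the solution. Slow rotations are a familiar source of lower bounds for exact splitting methods [17]. Here the inner error has a phase that exactly offsets their damping.

We identify $\mathbb C$ with $\mathbb R^2$ and initially take $q=0$. Since $c=1/2$, we have $\rho_i=1$ and $s_i=p_i-t$. Put $\lambda=e^{\mathrm i\theta}$ and $\delta=1-\lambda^{-1}$, with $\theta>0$ small.

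**Step 1: One agent.** Let $x=(a,b,\omega)\in\mathbb C\times\mathbb C\times\mathbb R$, and set

$$
Ex=\Big(\frac a{\sqrt2}+\frac b4,\ \frac b4,\ 0\Big),\qquad f(x)=\max\{|b|,|\omega|\},\qquad\mathcal S=\{|a|\le\bar a,\ |b|\le1,\ |\omega|\le1\}.
$$

The bound $\bar a$ will be chosen large enough to be inactive. Since $\|E\|^2\le5/8$, the value $\beta=1$ is admissible.

Write $s=(s^{(1)},s^{(2)},s^{(3)})$ and $g_j=s^{(1)}-a_j/\sqrt2-b_j/4$, and take $\omega=1/2$. As long as $|\zeta_j|\ge2$, a sweep leaves $\omega$ unchanged and gives

$$
\begin{aligned}
a_j&=a_{j-1}+g_{j-1}/\sqrt2,& \zeta_j&=\tfrac{15}{16}b_{j-1}+\tfrac14(g_{j-1}+s^{(2)}),\\
b_j&=\zeta_j/|\zeta_j|,& g_j&=\tfrac12g_{j-1}-\tfrac14(b_j-b_{j-1}).
\end{aligned}
$$

Fix $h=1000$ and a large integer $m$. Choose $g_0=h2^m$, $s^{(2)}=-2\mathrm ih$ and $|b_0|\le1$. By induction, for $1\le j\le m$,

$$
|g_j-h2^{m-j}|\le1,\qquad\Big|\zeta_j-\frac h2(2^{m-j}-\mathrm i)\Big|\le2. \tag{B.1}
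$$

In particular $|\zeta_j|\ge700$, and $b_j$ is within $0.01$ of $(2^{m-j}-\mathrm i)/|2^{m-j}-\mathrm i|$. Thus $-\operatorname{Im}b_m\ge0.69$, whereas $-\operatorname{Im}b_j\le0.46$ for $1\le j<m$. Solving the recursion gives

$$
g_m=h-\frac14\Big(b_m-\sum_{j=1}^{m-1}2^{j-m}b_j-2^{1-m}b_0\Big).
$$

Hence, for $m\ge7$,

$$
0.05\le\operatorname{Im}g_m\le1. \tag{B.2}
$$

By (B.1), the step $\Delta_j$ differs from $h2^{m-j}(\sqrt2,0,0)$ by at most $3$, in both the $M$-norm and the Euclidean norm. Let $\nu\in\{1,\sqrt2\}$ be the corresponding norm of $(\sqrt2,0,0)$. With tolerance $\epsilon_0=1.5\,\nu h$, the loop stops after exactly $m$ sweeps.

The map $b_0\mapsto b_m$ is a contraction of the unit disc. Indeed, let $\eta$ be the largest difference between the values $b_0,\dots,b_m$ of two runs. The $g_j$ then differ by at most $\eta$, the $\zeta_j$ by at most $2\eta$, and the $b_j$ with $j\ge1$ by at most $\eta/100$. So $\eta$ is attained at $j=0$, which proves the claim. The equation $b_0=\lambda^{-1}b_m$ therefore has a unique solution, and it is continuous in $\theta$.

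Using this solution, set

$$
v=\Big(\frac{g_0-g_m}\delta,\ \frac{b_m}4,\ 0\Big),\qquad y=\Big(-g_m,\ \frac{b_m}4+2\mathrm ih,\ y^{(3)}\Big),\qquad s=v-y,
$$

where $y^{(3)}$ is still free. Choose $a_0$ so that $Ex_0=\lambda^{-1}v$. The initial residual is then $g_m+\delta v^{(1)}=g_0$, as required, and the loop ends with $Ex_m=v$. Thus the loop multiplies $(a,b)$ by $\lambda$ and returns the multiplier $y$. By rotational symmetry, successive inputs $\lambda^ks$ produce outputs $\lambda^kv$ and $\lambda^ky$.

**Step 2: Choosing $\theta$ and $y^{(3)}$.** Define

$$
X=\frac{v-\delta y}{1-\delta^2},\qquad Y=\frac{y-\delta v}{1-\delta^2},\qquad\text{so that}\quad v=X+\delta Y,\quad y=\delta X+Y .
$$

We want $X^*Y=0$. The number $\Pi=v^*y$ does not depend on $y^{(3)}$. The imaginary and real parts of $(v-\delta y)^*(y-\delta v)=0$ are

$$
(1-|\delta|^2)\operatorname{Im}\Pi=\sin\theta\,(\|v\|^2-\|y\|^2), \tag{B.3}
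$$

$$
(1+|\delta|^2)\operatorname{Re}\Pi=\tfrac12|\delta|^2(\|v\|^2+\|y\|^2). \tag{B.4}
$$

Put $\theta=\mu/g_0$ with $\mu\in[0.01,2]$, and let $m\to\infty$. We have $1/\bar\delta=\mathrm i/\theta+\mathcal O(1)$ and $\Pi=-(g_0g_m-|g_m|^2)/\bar\delta+\mathcal O(1)$. Uniformly in $\mu$,

$$
\|v\|\sim g_0/\theta,\qquad|\Pi|=\mathcal O(g_0/\theta),\qquad\operatorname{Re}\Pi=g_0^2\big(\operatorname{Im}g_m/\mu+o(1)\big).
$$

Equation (B.3) prescribes $\|y\|^2=\|v\|^2(1+\mathcal O(1/g_0))$. The first two entries of $y$ are bounded, so this determines $y^{(3)}>0$ continuously in $\mu$.

With this choice, the left side of (B.4) minus its right side equals

$$
g_0^2\big(\operatorname{Im}g_m/\mu-1+o(1)\big).
$$

By (B.2), this is positive at $\mu=0.01$ and negative at $\mu=2$. Hence (B.3) and (B.4) have a common solution for every large $m$.

**Step 3: Two agents.** Let $J=I-2YY^*/\|Y\|^2$, so that $JX=X$ and $JY=-Y$. Give both agents the cost $f$ and the set $\mathcal S$, and put $E_1=E$ and $E_2=-JE$. Let both agents follow the rotating sequence of Step 1, with

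$$
E_1x_1^k=\lambda^kv,\qquad y_1^k=\lambda^ky,\qquad y_2^k=-Jy_1^k,\qquad p_1^k=-p_2^k=\lambda^kX,\qquad t^k=\lambda^kY .
$$

This is an orbit of Algorithm 1. Agent 1 receives the input

$$
p_1^{k-1}-t^{k-1}=\lambda^k(1-\delta)(X-Y)=\lambda^ks .
$$

Agent 2 receives $-J\lambda^ks$, so it solves the same subproblem. The link updates hold because $(y-Jy)/2=Y$ and $(y+Jy)/2=\delta X$.

The violation is the constant $\|v-Jv\|=2|\delta|\|Y\|\sim2g_0$. All inner and outer iterates are $\mathcal O(g_0^2)$, so we can take $\bar a=\mathcal O(g_0^2)$. Since $\omega=1/2$ throughout, every running average has cost at least $1$, whereas $F^\star=0$.

The origin is feasible and interior. If $[E_1,E_2]$ were rank deficient, $J$ would preserve the range of $E$, so the third unit vector would be an eigenvector of $J$. Then $X^{(3)}=0$ or $Y^{(3)}=0$. Since $v^{(3)}=0$, both would vanish, contradicting $y^{(3)}>0$. Thus Assumption 2 holds.

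**Step 4: Scaling.** Put $\kappa=\epsilon/\epsilon_0$. Multiply all variables and sets by $\kappa$, and replace $f$ by $\kappa^2f(\cdot/\kappa)$. This gives an orbit for tolerance $\epsilon$.

For small $\epsilon$, choose $m$ so that $1\le\kappa g_0^2\le4$. The data and iterates are then uniformly bounded. The violation is at least $\kappa g_0\ge\sqrt{\epsilon/\epsilon_0}\ge\sqrt\epsilon/50$.

Finally, translate each $x_i$ by its initial value and adjust $q$. Since $p_1^0=(E_1x_1^0-E_2x_2^0)/2$, the translated orbit starts with $x^0=0$ and $u^0=0$. $\blacksquare$

## Appendix C: Proof of Theorem 3

The state is $\xi=(w,z,t,u)$. Following [1], [13], we use the *full iterate* $\xi^+$, which is the next state if all agents and links are active. Its local multipliers are $y_i^+$. Let $\Delta_i$ be the last step of agent $i$ in this iterate, and let $\xi^-$ be $\xi$ with each $w_i$ replaced by $w_i^+-\Delta_i$.

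Call $\xi$ *short* if every agent would stop after its first sweep, and *long* otherwise. For a short state, $\xi^-=\xi$.

Let $\Xi^\star$ be the set of states for which $t_{ij}=y^\star$ for all links, $(w,y^\star,z)$ is a primal–dual solution, and $p_i=E_ix_i-q/N$. It is closed and, by Assumptions 1 and 2, nonempty. Adding a circulation to $u$ changes neither $p$ nor the evolution of the other variables. Up to circulations, $\Xi^\star$ is bounded, because Assumption 2 bounds the dual solutions.

Define

$$
|\xi|^2=\sum_i\big(\|w_i\|_{M_i}^2+\|z_i\|^2\big)+|(t,u)|^2,\qquad|(t,u)|^2=2\sum_{(i,j)}\Big(c\|t_{ij}\|^2+\frac1c\|u_{ij}\|^2\Big).
$$

Let $|\xi|_*^2$ be the same sum with agent terms divided by $\alpha_i$ and link terms divided by $\pi_{ij}$. This weighting is standard [13], [14]. For every fixed $\xi^\circ$, it gives

$$
\mathbb E\big[|\xi^{k+1}-\xi^\circ|_*^2\,\big|\,\xi^k=\xi\big]-|\xi-\xi^\circ|_*^2=|\xi^+-\xi^\circ|^2-|\xi-\xi^\circ|^2. \tag{C.1}
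$$

We also write

$$
V(\xi)=\min_{\xi^\star\in\Xi^\star}|\xi-\xi^\star|_*^2,\qquad \bar D^2=\sum_iD_i^2,
$$

$$
\Gamma=|(t^+-t,u^+-u)|^2,\qquad\Lambda=\sum_i\big(\|\Delta x_i\|_{Q_i}^2+\|e_i^+-\Delta r_i\|^2\big),
$$

$$
\mathcal L(w;y,z)=\sum_i\mathcal L_i(w_i),\qquad\mathcal L_i(w_i)=f_i(x_i)+\langle y,E_ix_i-q/N\rangle+\langle z_i,e_i\rangle .
$$

Below, $B_1,B_2,\dots$ are constants that do not depend on the state.

**Lemma 1.** *Take $\xi^\star\in\Xi^\star$. Form $\xi^\circ$ by replacing its $y^\star$ and $z^\star$ by arbitrary $y^\circ$ and $z^\circ$. Then*

$$
2\big[\mathcal L(w^+;y^\circ,z^\circ)-F^\star\big]+|\xi^+-\xi^\circ|^2+\Gamma+\Lambda\le|\xi^--\xi^\circ|^2\le|\xi-\xi^\circ|^2+\bar D^2\,\mathbf 1\{\xi\text{ long}\}. \tag{C.2}
$$

*Proof.* The updates give

$$
E_ix_i^+-q/N=2\sum_{j\in\mathcal N_i}\big[u_{ij}^++c(t_{ij}^+-t_{ij})\big],\qquad y_i^+=t_{ij}^++(u_{ij}^+-u_{ij})/c. \tag{C.3}
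$$

Symmetric and antisymmetric link variables are orthogonal when summed over $(i,j)$. Hence

$$
2\sum_i\langle y_i^+-y^\circ,E_i(x_i^+-x_i^\star)\rangle=|(t^+-t^\circ,u^+-u^\star)|^2-|(t-t^\circ,u-u^\star)|^2+\Gamma. \tag{C.4}
$$

Condition (A.1) for the last sweep, tested at $w_i^\star$, gives

$$
f_i(x_i^+)-f_i(x_i^\star)+\langle y_i^+,E_i(x_i^+-x_i^\star)\rangle+\langle z_i^+-\Delta r_i,e_i^+\rangle+\langle M_i\Delta_i,w_i^+-w_i^\star\rangle\le0 .
$$

Multiply by $2$, sum over $i$, and use (C.4). Then expand $2\langle z_i^+-z_i^\circ,e_i^+\rangle$ and the last inner product into squares, using $e_i^+=z_i^+-z_i$. This is the first inequality. The second holds because $w_i^-$ and $w_i^\star$ lie in $\mathcal W_i$. $\blacksquare$

Lemma 1 also proves Remark 1. Without a cap, $\|w_i^--w_i^\star\|_{M_i}^2-\|w_i^+-w_i^\star\|_{M_i}^2\le2\epsilon D_i$. On a perfect network the remaining terms of (C.2) telescope, so the average of $\Gamma$ is $\mathcal O(1/n+\epsilon)$. By (C.3), $\Gamma$ bounds the squared violation up to a constant.

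Since $\mathcal L(w^+;y^\star,z^\star)\ge F^\star$, (C.1) and (C.2) imply

$$
\mathbb E[V(\xi^{k+1})\mid\xi^k]\le V(\xi^k)+\bar D^2\,\mathbf 1\{\xi^k\text{ long}\}. \tag{C.5}
$$

**Lemma 2.** *There is $v_0$ such that, from any state $\xi$, the expected time to reach $\mathcal K=\{V\le v_0\}$ is at most $V(\xi)$.*

*Proof.* By Assumption 2, there is $\sigma>0$ with the following property. For every unit vector $\hat n\in\mathbb R^L$, there are $x_i'\in\mathcal S_i$ with $C_ix_i'\preceq d_i-\sigma\mathbf 1$ and $\sum_iE_ix_i'=q-\sigma\hat n$. Test (A.1) at $(x_i',0)$. Since $z_i^+\succeq0$ and all primal quantities are bounded,

$$
\langle y_i^+,E_i(x_i^+-x_i')\rangle+\langle z_i^+,e_i^+\rangle+\sigma\|z_i^+\|\le B_1. \tag{C.6}
$$

Choose $\hat n$ with $\langle y_1^+,\hat n\rangle=\|y_1^+\|$. Connectivity and the update of $u$ give $\|y_i^+-y_1^+\|=\mathcal O(\sqrt\Gamma)$. Hence

$$
\sum_i\langle y_i^+,E_i(x_i'-x_i^\star)\rangle\le-\sigma\|y_1^+\|+B_2\sqrt\Gamma .
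$$

Let $\xi^\star$ attain $V(\xi)$. Combining the last two bounds with (C.4),

$$
|\xi^+-\xi^\star|^2-|\xi-\xi^\star|^2\le B_3-2\sigma\Big(\|y_1^+\|+\sum_i\|z_i^+\|\Big)+2B_2\sqrt\Gamma-\Gamma .
$$

If the right side exceeds $-1$, then $y_1^+$, $z^+$ and $\Gamma$ are bounded by a constant. Then $z=z^+-e^+$ is bounded, and by (C.3) so are $t$ and $p$. Thus $V(\xi)\le v_0$ for some constant $v_0$.

By (C.1), $V$ therefore decreases by at least $1$ in expectation at every state outside $\mathcal K$. Optional stopping completes the proof. $\blacksquare$

For a solution $\hat x$ of (1), the vector $\hat y_i(s_i)=(E_i\hat x-s_i)/\rho_i$ is unique, by strict convexity in $E_ix$.

**Lemma 3.** *Fix an agent. The multipliers of (1) are bounded on bounded sets of inputs. Moreover, consider a sequence of runs indexed by $\nu$. Run $\nu$ performs Step 1 of Algorithm 1 $T_\nu$ times with frozen input $s_\nu$. Suppose that $T_\nu\to\infty$, that $s_\nu\to s$, and that the initial multipliers are bounded. Then the final pairs $(w_\nu,z_\nu)$ are bounded, and each cluster point is a primal–dual solution of (1) at $s$. In particular, $y_\nu\to\hat y(s)$.*

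*Proof.* Multipliers exist by Assumption 2. A primal–dual solution is a fixed point of a sweep, so (C.6) with $e^+=0$ proves the first claim.

Under (R1), the constants $R$ of Theorem 1 are therefore bounded, and $e_\nu,\Delta_\nu\to0$. Once $\|e_\nu\|\le\sigma/2$, (C.6) bounds $z_\nu$. Passing to the limit in (A.1) gives the optimality conditions of (1).

Under (R2) there is no local multiplier. Each iteration decreases the objective at least as much as one proximal gradient step. For every $\vartheta\in[0,1]$, the objective gaps therefore satisfy

$$
\mathrm{gap}_k\le(1-\vartheta)\,\mathrm{gap}_{k-1}+\tfrac12\beta\vartheta^2(\operatorname{diam}\mathcal S)^2 .
$$

Taking $\vartheta=2/(k+1)$ gives $\mathrm{gap}_k\le2\beta(\operatorname{diam}\mathcal S)^2/(k+1)$, uniformly in the input. The conclusion follows by compactness. $\blacksquare$

**Lemma 4.** *For every $\gamma>0$, there are $n_0$ and $\pi_0>0$ with the following property. From every $\xi^0\in\mathcal K$, there is $l\le n_0$ such that $\Pr[V(\xi^l)<\gamma/2]\ge\pi_0$.*

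*Proof.* Call a finite activation pattern *possible* if it has positive probability. There are finitely many patterns of each length. It thus suffices to show that every state in $\mathcal K$ is carried into $\{V<\gamma/2\}$ by a possible pattern of uniformly bounded length.

Suppose not. Then there are states $\xi_\nu\in\mathcal K$ for which no possible pattern of length at most $\nu$ succeeds. After subtracting circulations and passing to a subsequence, we may assume that $\xi_\nu$ converges.

Run exact DC-ADMM from the limiting link variables: update all links using $y_i=\hat y_i(s_i)$. Denote its iterates by $(t^{[l]},u^{[l]})$. Identity (C.4) applies to them. For $y^\circ=y^\star$, its left side is nonpositive, by monotonicity of the subdifferential of each constrained local cost. Hence these iterates are bounded and their increments tend to zero.

A *rest of length $T$* is a pattern in which every agent performs Step 1 $T$ times and no link is active. Rests are possible on an unreliable network: either all links fail, or the agents are ON one at a time. An iteration with all links active is also possible.

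Fix $l$. Starting from $\xi_\nu$, apply $l$ blocks, each consisting of a rest of length $T_\nu$ and one full iteration. Then apply one further rest of length $T_\nu$. Choose $T_\nu\to\infty$ so that the total length is at most $\nu$ for large $\nu$.

By Lemma 3 and induction over the blocks, the final states have a cluster point $\xi^{[l]}$. Its link variables are $(t^{[l]},u^{[l]})$, and its local variables solve (1) for the corresponding inputs. By the choice of $\xi_\nu$, we have $V(\xi^{[l]})\ge\gamma/2$.

The states $\xi^{[l]}$ are bounded, so they have a cluster point as $l\to\infty$. At this point the local variables solve (1) and the exact link increments vanish. Hence all $y_i$ and $t_{ij}$ coincide, and (C.3) gives $p_i=E_ix_i-q/N$. The cluster point belongs to $\Xi^\star$, which contradicts $V\ge\gamma/2$. $\blacksquare$

**Proof of (a).** The step of a first sweep is a Lipschitz function of the state and vanishes on $\Xi^\star$. Since all tolerances are positive, there is $\gamma>0$ such that every state with $V\le\gamma$ is short.

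Let $\Theta_n(\xi)$ be the expected number of long states among $\xi^0,\dots,\xi^{n-1}$ when $\xi^0=\xi$. Put $\Theta_n^*=\sup_{\mathcal K}\Theta_n\le n$. Lemma 2 and the strong Markov property give

$$
\Theta_n(\xi)\le V(\xi)+\Theta_n^*. \tag{C.7}
$$

Suppose that $V(\xi)<\gamma/2$, and let $T$ be the first time the state is long. By (C.5), $V(\xi^{\min(k,T)})$ is a nonnegative supermartingale, so $\mathbb E[V(\xi^T);T<\infty]\le\gamma/2$. Since $V(\xi^T)>\gamma$, also $\Pr[T<\infty]\le1/2$. Applying (C.7) at time $T$ gives

$$
\Theta_n(\xi)\le\gamma/2+\Theta_n^*/2. \tag{C.8}
$$

Now start in $\mathcal K$ and take $l$ from Lemma 4. Apply (C.8) at time $l$ if $V(\xi^l)<\gamma/2$, and (C.7) otherwise. By (C.5), $\mathbb EV(\xi^l)\le v_0+n_0\bar D^2$. Therefore

$$
\Theta_n^*\le n_0+\gamma/2+v_0+n_0\bar D^2+(1-\pi_0/2)\,\Theta_n^* .
$$

This bounds $\Theta_n^*$ independently of $n$. By (C.7), the expected total number of long states is finite from every starting point.

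**Proof of (b).** We use the Robbins–Siegmund lemma [18]. If nonnegative adapted sequences satisfy $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+Z_k$ and $\sum_kZ_k<\infty$ almost surely, then almost surely $X_k$ converges and $\sum_kY_k<\infty$.

By (a), (C.1) and (C.2), the lemma applies to $X_k=|\xi^k-\xi^\star|_*^2$. Hence $\Gamma,\Lambda\to0$ and $|\xi^k-\xi^\star|_*$ converges, almost surely. As in [15], a countable dense subset of $\Xi^\star$ shows that this holds for all $\xi^\star\in\Xi^\star$ simultaneously.

The sequence is thus bounded, and by (a) it is eventually short. At any cluster point, the one-sweep full iterate has $\Gamma=\Lambda=0$. It therefore leaves $x,t,u$ unchanged, and $C_ix_i+r_i=d_i$. Since $z_i,r_i\succeq0$ and $z_i^Tr_i=0$, we get $r_i^+=(r_i-z_i)_+=r_i$ and $z_i^+=z_i$.

By (A.1) and (C.3), the cluster point lies in $\Xi^\star$. The distance to it converges, so the whole sequence converges to it. Every agent is ON infinitely often, so $y_i^k\to y^\star$ as well.

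**Proof of (c).** We follow the averaging argument of [1]. Fix $\xi^\star$, and take deterministic $y^\circ,z_i^\circ$ within distance $1$ of $y^\star,z_i^\star$. Write $w^{k,+}$ for the full iterate from $\xi^{k-1}$. Summing (C.2), and using (C.1) and (a), gives

$$
\sum_{k=1}^n\mathbb E\big[\mathcal L(w^{k,+};y^\circ,z^\circ)-F^\star\big]\le B_4,
$$where $B_4$ may depend on the starting point. Since $w_i^k=w_i^{k,+}$ with probability $\alpha_i$, and $w_i^k=w_i^{k-1}$ otherwise,

$$
\sum_{k=1}^n\mathbb E\mathcal L_i(w_i^k)=\sum_{k=1}^n\mathbb E\mathcal L_i(w_i^{k,+})+\frac{1-\alpha_i}{\alpha_i}\big(\mathcal L_i(w_i^0)-\mathbb E\mathcal L_i(w_i^n)\big).
$$

The last term is bounded by compactness. Convexity now yields

$$
\mathbb E\mathcal L(\bar w^n;y^\circ,z^\circ)-F^\star\le B_5/n .
$$

Choose $y^\circ-y^\star$ and $z_i^\circ-z_i^\star$ as unit vectors along the corresponding mean residuals. Since $\mathcal L(\bar w^n;y^\star,z^\star)\ge F^\star$, the norms of the mean residuals sum to at most $B_5/n$. Taking $(y^\circ,z^\circ)=(y^\star,z^\star)$ gives $0\le\mathbb E\mathcal L(\bar w^n;y^\star,z^\star)-F^\star\le B_5/n$. Together with the residual bound, this gives $|\mathbb EF(\bar x^n)-F^\star|=\mathcal O(1/n)$. $\blacksquare$
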